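# Learning α-Stable Dictionaries from Fewer Samples than Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many observations are needed to learn the model $y=\mathbf Ax$, where $\mathbf A$ is an unknown $m\times n$ dictionary and the entries of $x$ are i.i.d. symmetric α-stable. For $1\le\alpha<2$, up to logarithmic factors, $nm^{\alpha/2}/\varepsilon^2$ samples are necessary and sufficient to reach Hellinger error $\varepsilon$. At constant accuracy this is polynomially fewer than the number $mn$ of parameters. The upper bound holds for every dictionary of full row rank, without assumptions on coherence, separation, conditioning or overcompleteness. For $\alpha<1$ we also obtain a bound below $mn$, but it does not match our lower bound. The gain disappears under contamination: if a small constant fraction of the distribution may be altered, the sample complexity becomes $mn$. The main tool is a location estimator that removes most of a high-dimensional stable noise vector using only polylogarithmically many observations.

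## 1. Introduction

Consider the estimation of a matrix $\mathbf A\in\mathbb R^{m\times n}$ from $K$ independent realizations of

$$y=\mathbf Ax. \tag{1}$$

Pad et al. (2017) proposed to model the entries of $x$ as i.i.d. symmetric α-stable (SαS) variables with $\alpha<2$. Such coefficients are both independent and compressible, so the model belongs to independent component analysis (ICA) as well as to dictionary learning. They proved that the law of $y$ determines $\mathbf A$ up to signs and order when no two columns are parallel, and they gave an algorithm based on random projections. They left open how the attainable accuracy depends on the sample size and the dimension. We study this question at the minimax level.

**Prior work:** Anderson et al. (2015) gave efficient algorithms for square ICA with heavy-tailed sources that have a moment of order greater than one. Goyal et al. (2014) treated overcomplete ICA under moment and nondegeneracy conditions. In extreme value theory, the columns of $\mathbf A$ are estimated from the directions of the largest observations (Avella Medina et al., 2021). The closest minimax analysis is that of Zhang et al. (2023). It concerns the spectral measure in Wasserstein distance, for Pareto-type sources, fixed $m$ and $n$, and a compact class of nondegenerate matrices.

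Bounds that are free of such conditions usually count parameters. The generalization bounds of Gribonval et al. (2015) for dictionary learning have order $\sqrt{mn\log K/K}$. For Gaussians and their mixtures, the parameter count is the true sample complexity of density estimation, up to logarithms (Ashtiani et al., 2020).

**α-stable distributions:** Among $K$ samples, each coefficient reaches a size of about $K^{1/\alpha}$. This is the familiar source of fast rates in infinite-variance regression (Davis et al., 1992). It does not by itself beat the parameter count. In suitable coordinates, the other atoms contribute interference of norm up to about $m^{1/\alpha}$, and using an extreme sample as an atom leads to the requirement $K\gtrsim mn$. We show that, for $\alpha\ge1$ and every dictionary, a few extreme samples reduce this interference to about $\sqrt m$. Because so few samples describe each atom, the compression method of Ashtiani et al. (2020) then applies.

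**Main contributions:**

1. For $1\le\alpha<2$, the minimax squared Hellinger risk is $nm^{\alpha/2}/K$ up to logarithms (Theorems 1 and 2). This covers the range $\alpha\in[1,1.6]$ observed by Pad et al. in their experiments.
2. For $0<\alpha<1$, the risk lies between $nm^{\alpha/2}/K$ and $nm^{1-\alpha/2}/K$, up to logarithms.
3. For every $\alpha<2$, learning under a small constant contamination takes $mn$ samples, up to logarithms (Theorem 3).

These results concern sample complexity. Our estimator includes a search over exponentially many candidates.

**Organization:** Section 2 fixes the model and the loss. Section 3 states the upper bound and describes the estimator. Section 4 treats optimality and contamination, and Section 5 lists open questions. The proofs are in the appendices.

## 2. Preliminaries and problem formulation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The columns of $\mathbf A$ and $\mathbf B$ are $a_j$ and $b_j$, and $\Pi_V$ is the orthogonal projection onto a subspace $V$. Positive constants $c,C,c_0,C_1,\dots$ depend only on $\alpha$; those without subscripts may change from line to line. Throughout, $\Lambda=\log K$.

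### 2.1. Symmetric-α-stable random variables

Let $X$ have characteristic function $e^{-|\omega|^\alpha}$, where $0<\alpha<2$. We use the following standard facts (Samorodnitsky & Taqqu, 1994; DuMouchel, 1973).

The density of $X$ is positive, continuous and bounded, and has finite Fisher information for location. Its tails satisfy

$$\mathbb P(|X|>t)\le Ct^{-\alpha}\quad(t>0),\qquad \mathbb P(t\le X\le2t)\ge ct^{-\alpha}\quad(t\ge1). \tag{2}$$

In particular, $\mathbb E[X^2;|X|\le t]\le Ct^{2-\alpha}$. For i.i.d. copies $x_j$ of $X$ and vectors $v_j$, truncation at $|x_jv_j|\le t$ and Chebyshev's inequality give

$$\mathbb P\Big(\Big|\sum_jx_jv_j\Big|>t\Big)\le Ct^{-\alpha}\sum_j|v_j|^\alpha. \tag{3}$$

Moreover, $X$ has the law of $\sqrt S g$, where $g$ is standard normal and $S>0$ is independent of $g$, with

$$\mathbb Ee^{-\lambda S}=e^{-(2\lambda)^{\alpha/2}},\qquad \mathbb P(S\ge t)\ge ct^{-\alpha/2}\quad(t\ge1). \tag{4}$$

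A random vector $Z$ is SαS if $aZ+bZ'$ has the law of $(|a|^\alpha+|b|^\alpha)^{1/\alpha}Z$ for all real $a,b$, where $Z'$ is an independent copy. Every vector of the form (1) is SαS.

### 2.2. Problem formulation

We assume that $\alpha,m,n$ are known and that $\mathbf A$ has rank $m$, so that $n\ge m$. The dispersion of the sources is absorbed into $\mathbf A$. Let $P_{\mathbf A}$ be the law of (1). We measure error by the Hellinger distance between laws,

$$h^2(P,P')=1-\int\sqrt{dP\,dP'},\qquad h^2\le\mathrm{TV}\le\sqrt2\,h.$$

By the identifiability theorem of Pad et al., $h(P_{\mathbf A},P_{\mathbf B})$ is a metric on dictionaries with nonparallel columns, modulo signs and order. It does not depend on the coordinates, and it remains meaningful when atoms merge or vanish.

We use the following selection theorem (Birgé, 2006). Given $N$ probability measures and $k$ samples from any $P$, one can select a measure $\widehat P$ among them so that

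$$\mathbb E\,h^2(P,\widehat P)\le C\Big(\min_{P'}h^2(P,P')+\frac{\log(2N)}k\Big), \tag{5}$$

where the minimum runs over the $N$ measures.

## 3. Learning SαS dictionaries from few samples

Set

$$\beta=\max\{\alpha/2,\ 1-\alpha/2\}<1,\qquad \rho=m^{\beta/\alpha}\ge\sqrt m.$$

For $\alpha\ge1$ we have $\beta=\alpha/2$ and $\rho=\sqrt m$.

**Theorem 1.** *Let $0<\alpha<2$, $n\ge m\ge1$ and $K\ge2$. There is an estimator $\widehat{\mathbf A}\in\mathbb R^{m\times n}$ such that, for every $\mathbf A\in\mathbb R^{m\times n}$ of rank $m$,*

$$\mathbb E\,h^2(P_{\mathbf A},P_{\widehat{\mathbf A}})\le C\,\frac{n\,m^{\beta}\log^7K}{K}.$$

The proof is in Appendix C. In the rest of this section we assume $K\ge\max\{n,3\}$, since the bound is otherwise trivial.

### 3.1. A Euclidean structure adapted to the dictionary

For a positive definite matrix $\mathbf Q$, let $|v|_{\mathbf Q}=|\mathbf Q^{-1/2}v|$. The first lemma is a standard regularized form of the change of density of Lewis (1978); see also Cohen & Peng (2015). All three lemmas below are proved in Appendix A.

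**Lemma 1.** *There are weights $w_j\in[m/n,1]$ with $\sum_jw_j\le2m$ such that $\mathbf Q=\sum_jw_j^{1-2/\alpha}a_ja_j^\top$ satisfies $|a_j|_{\mathbf Q}^\alpha\le w_j$ for all $j$.*

Errors measured in this norm control the law, with no polynomial loss in the dimension.

**Lemma 2.** *With $\mathbf Q$ as in Lemma 1, every $\mathbf B\in\mathbb R^{m\times n}$ satisfies*

$$h^2(P_{\mathbf A},P_{\mathbf B})\le C\Lambda^{1-\alpha/2}\sum_j|b_j-a_j|_{\mathbf Q}^\alpha+\frac1K.$$

Next, each projection of the interference is close to a convex set of small Gaussian width. For $\mathcal C\subset V$, write $\operatorname{width}(\mathcal C)=\mathbb E\sup_{z\in\mathcal C}\langle G,z\rangle$, where $G$ is standard Gaussian in $V$.

**Lemma 3.** *Suppose that $\sum_{j=1}^n\tilde w_j^{1-2/\alpha}v_jv_j^\top=\mathbf I_m$, where $\tilde w_j>0$ and $\sum_j\tilde w_j\le4m$. For a subspace $V$ of dimension $D\ge1$, let*

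$$\mathcal C_V=C_1\rho\Lambda\sqrt D\ \operatorname{conv}\Big\{\pm\frac{\Pi_Vv_j}{|\Pi_Vv_j|}:\ \Pi_Vv_j\ne0\Big\},$$

*with $C_1$ sufficiently large. Then $\operatorname{width}(\mathcal C_V)\le C\rho\Lambda^{3/2}\sqrt D$. For each index set $J$, with probability at least $0.9$,*

$$\operatorname{dist}\Big(\Pi_V\sum_{j\in J}x_jv_j,\ \mathcal C_V\Big)\le C\rho.$$

### 3.2. Location estimation from polylogarithmically many samples

The following proposition, proved in Appendix B, is the central step.

**Proposition 1.** *Let $Z$ be an SαS vector in $\mathbb R^m$, and let $R_*\ge C\sqrt{m\log(2m)}$. Suppose that every nonzero subspace $V$ is equipped with a compact, convex, origin-symmetric set $\mathcal C_V\subset V$ such that*

$$\operatorname{width}(\mathcal C_V)\le R_*\sqrt{\dim V},\qquad \mathbb P\big(\operatorname{dist}(\Pi_VZ,\mathcal C_V)\le R_*\big)\ge\tfrac12. \tag{6}$$

*We observe $Y_i=\mu+Z_i+\eta_i$ for $i\le r=\lceil C_2\Lambda^4\rceil$. Here $|\mu|\le2K^{1/\alpha}$, the pairs $(Z_i,\eta_i)$ are i.i.d., $Z_i$ has the law of $Z$, and $|\eta_i|\le4$.*

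*Then there is an estimator $\hat\mu$, depending only on the observations, $\alpha$, $K$, $R_*$ and the sets $\mathcal C_V$, such that $|\hat\mu-\mu|\le4R_*$ with probability at least $1-K^{-2}$.*

**Remark 1.** For independent Cauchy coordinates, $|Z|$ has order $m$, whereas coordinatewise medians of a few samples have error of order $\sqrt m$. Lemma 3 and Proposition 1 give the same gain, up to logarithms, for an arbitrary overcomplete dictionary.

**Remark 2.** Stability lets us turn observations of $u+Z$ into observations of $tu+Z$, for every $t\in[0,1]$, without knowing $u$. Integrating a Hessian along this path gives a linear equation for $u$ whose matrix can be estimated from very few samples. The width condition makes this matrix well conditioned on a constant fraction of the directions, and we recurse on the others. A recursion on shrinking subspaces was used, in a different way, by Lai et al. (2016) for robust mean estimation.

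### 3.3. Learning algorithm

Split the data into four batches of size $\lfloor K/4\rfloor$, and define $T$ by $T^\alpha=c_0K/\Lambda^4$, with $c_0$ small. A *description* specifies the following for each atom $j$:

- a weight $\tilde w_j\in\{1,\dots,K^2\}/K^2$;
- one sample $y_{j0}$ from batch 1;
- samples $y_{j1},\dots,y_{jr}$ from batch 2 and $y'_{j1},\dots,y'_{jr}$ from batch 3;
- integers $t_{j0},\dots,t_{jr}\in[T,2T+1]$.

In the intended description, atom $j$ has coefficient close to $t_{ji}$ in $y_{ji}$, and a small coefficient in $y'_{ji}$.

**Algorithm 1**

1. For every description, form a candidate $\mathbf B$ as follows.
   - Set $\tilde a_j=y_{j0}/t_{j0}$ and $\widetilde{\mathbf Q}=\sum_j\tilde w_j^{1-2/\alpha}\tilde a_j\tilde a_j^\top$. If $\widetilde{\mathbf Q}$ is singular, take $\mathbf B=0$.
   - Otherwise, work in the Euclidean structure $|\cdot|_{\widetilde{\mathbf Q}}$. Form the sets of Lemma 3 from the vectors $\tilde a_j$, and let $R_*=C_3\rho\Lambda^{3/2}$.
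   - For $1\le i\le r$, put $\lambda_{ji}=T/t_{ji}$ and $Y_{ji}=\lambda_{ji}y_{ji}+(1-\lambda_{ji}^\alpha)^{1/\alpha}y'_{ji}$.
   - Apply the estimator of Proposition 1 to $Y_{j1},\dots,Y_{jr}$, and divide its output by $T$ to obtain $b_j$.
2. Use batch 4 and (5) to select $\widehat{\mathbf A}$ among the candidates.

## 4. Optimality and robustness

Theorem 1 is optimal for $\alpha\ge1$, apart from the logarithms. Both theorems of this section are proved in Appendix D.

**Theorem 2.** *Let $0<\alpha<2$ and $2\le m\le n\le e^{cm}$. For every estimator $\widehat P$ based on $K$ samples, there is a matrix $\mathbf A\in\mathbb R^{m\times n}$ of rank $m$ with*

$$\mathbb E\,h^2(P_{\mathbf A},\widehat P)\ge c\min\Big\{1,\frac{nm^{\alpha/2}}K\Big\}.$$

Thus, for $1\le\alpha<2$, these dimensions and small $\varepsilon$, the sample complexity for Hellinger error $\varepsilon$ is $nm^{\alpha/2}/\varepsilon^2$ up to powers of $\log(n/\varepsilon)$. At a small constant error, the same order holds in total variation. For example, a square Cauchy model takes about $m^{3/2}$ samples, while a Gaussian takes about $m^2$.

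The improvement relies on the rarest observations, and this reliance cannot be avoided.

**Theorem 3.** *Let $0<\alpha<2$, $0<\varepsilon\le1/4$ and $K\ge2$. Suppose that the samples come from an unknown law $P$ with $\mathrm{TV}(P,P_{\mathbf A})\le\varepsilon$, where $\mathbf A$ has rank $m$.*

*(a) There is an estimator such that, for all such $\mathbf A$ and $P$,*

$$\mathbb E\,\mathrm{TV}(P_{\mathbf A},P_{\widehat{\mathbf A}})\le4\varepsilon+C\sqrt{mn\log K/K}.$$

*(b) If $2\le m\le n\le e^{cm}$ and $K\le c\,\varepsilon^{2/\alpha-1}mn$, then every estimator has $\mathbb E\,\mathrm{TV}(P_{\mathbf A},\widehat P)\ge c$ for some such $\mathbf A$ and $P$.*

**Remark 3.** The contamination in part (b) only deletes samples. Ben-David et al. (2023) showed, with a specially constructed class, that deletions can destroy learnability. Theorems 1 and 3 exhibit a polynomial cost of deletions in a classical parametric family.

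## 5. Summary and future work

For $1\le\alpha<2$, the α-stable dictionary model has sample complexity $nm^{\alpha/2}$ up to logarithms, uniformly over all dictionaries of full row rank. Under contamination, the sample complexity is the parameter count $mn$.

Two questions remain open. The first is the correct power of $m$ for $\alpha<1$, where the convex sets of Lemma 3 are too wide to give the exponent $\alpha/2$. The second is whether the optimal rate can be reached in polynomial time. Algorithm 1 uses exhaustive search to decide which extreme samples belong to the same atom, a grouping that can be ambiguous when atoms are close.

## A. Proofs of Lemmas 1–3

**Proof of Lemma 1.** For $w\in[m/n,1]^n$, let $\mathbf Q(w)=\sum_jw_j^{1-2/\alpha}a_ja_j^\top$. Since $\mathbf Q(w)\succeq w_j^{1-2/\alpha}a_ja_j^\top$, we have $|a_j|^2_{\mathbf Q(w)}\le w_j^{2/\alpha-1}\le1$. Hence

$$w\mapsto\big(\max\{m/n,\ |a_j|_{\mathbf Q(w)}^\alpha\}\big)_j$$

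maps the cube continuously into itself. Take a fixed point, which exists by Brouwer's theorem. If $w_j>m/n$, then $w_j=w_j^{1-2/\alpha}|a_j|_{\mathbf Q}^2$. These weights sum to at most $\operatorname{tr}(\mathbf Q^{-1}\mathbf Q)=m$, and the remaining weights also sum to at most $m$. □

**Proof of Lemma 2.** Change coordinates so that $\mathbf Q=\mathbf I$. Write $x_j=\sqrt{S_j}g_j$ as in (4), and let $\mathbf S=\operatorname{diag}(S_j)$. Given $\mathbf S$, the two laws are centered Gaussians with covariances $\Sigma=\mathbf{ASA}^\top$ and $\Sigma'=\mathbf{BSB}^\top$.

We first bound $\Sigma$ from below. Let $L=\lceil C\Lambda\rceil$. By (4), we may write $S_j=L^{-2/\alpha}\sum_{i\le L}S_{ji}$, with i.i.d. copies $S_{ji}$ of $S$. The independent positive semidefinite matrices

$$\mathbf X_{ji}=\mathbf 1\{S_{ji}\ge w_j^{-2/\alpha}\}\,w_j^{-2/\alpha}a_ja_j^\top$$

have norm at most one, and $\sum_{j,i}\mathbb E\mathbf X_{ji}\succeq cL\mathbf I$. By the matrix Chernoff inequality (Tropp, 2012), their sum is at least $cL\mathbf I/2$ except with probability $me^{-cL/8}\le1/K$. Outside this event,

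$$\Sigma\succeq\gamma^2\mathbf I,\qquad\gamma^2=c\Lambda^{1-2/\alpha}.$$

Put $\Delta=\|\Sigma^{-1/2}(\mathbf B-\mathbf A)\mathbf S^{1/2}\|_F$. The matrix $\Sigma^{-1/2}\mathbf{AS}^{1/2}$ has orthonormal rows, so

$$\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-\mathbf I\|_F\le2\Delta+\Delta^2.$$

By diagonalization, the squared Hellinger distance between the two Gaussians is at most a constant times the square of the left side. It is therefore at most $C\min\{1,\Delta^2\}\le C(1-e^{-\Delta^2})$. Joint convexity of $h^2$ and (4) now give

$$h^2(P_{\mathbf A},P_{\mathbf B})\le\frac1K+C\,\mathbb E\Big[1-e^{-\gamma^{-2}\sum_jS_j|b_j-a_j|^2}\Big]\le\frac1K+C\gamma^{-\alpha}\sum_j|b_j-a_j|^\alpha.\qquad\square$$

**Proof of Lemma 3.** The convex hull of $2n$ unit vectors has width at most $\sqrt{2\log(2n)}$, which gives the first claim.

For the second, let $\tau=\rho/\sqrt D$ and $\Gamma=\sum_j|\Pi_Vv_j|^\alpha$. Hölder's inequality gives

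$$\Gamma\le\Big(\sum_j\tilde w_j\Big)^{1-\alpha/2}\Big(\sum_j\tilde w_j^{1-2/\alpha}|\Pi_Vv_j|^2\Big)^{\alpha/2}\le4m^{1-\alpha/2}D^{\alpha/2}.$$

Since $D\le m$, it follows that

$$\Gamma\tau^{-\alpha}\le4m^{1-\alpha/2-\beta}D^\alpha\le4D^{\min\{\alpha,1\}}.$$

Split the sum according to the sizes $\xi_j=|x_j||\Pi_Vv_j|$, and use (2).

- For a large constant $C_4$, the probability that some $\xi_j$ exceeds $C_4D\tau$ is at most $0.01$.
- The terms with $\xi_j\le\tau$ are independent and centered. Their sum has mean squared norm at most $C\Gamma\tau^{2-\alpha}\le CD\tau^2=C\rho^2$.
- The remaining terms satisfy
$$\mathbb E\sum_j\xi_j\mathbf 1\{\tau<\xi_j\le C_4D\tau\}\le C\tau D^{\min\{\alpha,1\}}\Big(1+\int_1^{C_4D}t^{-\alpha}dt\Big)\le C\rho\sqrt D\log(2D).$$

By Markov's inequality, with probability at least $0.9$ the first group is empty, the sum of the second has norm at most $C\rho$, and the sum of the third lies in $\mathcal C_V$. □

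## B. Proof of Proposition 1

Suppose that we know a point $\mu_0$ and a radius $R\ge4R_*$ such that $u=\mu-\mu_0$ satisfies $|u|\le R$. We show how to halve $R$. Put

$$q=\lceil10\log(2m)\rceil,\qquad\delta=\frac1{80\sqrt q}.$$

Steps 1–3 describe one round, which acts on a given subspace $V$ of dimension $D\ge1$.

**Step 1: a bounded gradient field with large divergence.** Let $\pi:V\to\mathcal C_V$ be the nearest-point map, and define

$$\psi(z)=(z-\pi(z))\min\Big\{1,\frac{10R}{|z-\pi(z)|}\Big\},$$

with $\psi=0$ on $\mathcal C_V$. This is the gradient of the Moreau envelope of the convex function $10R\operatorname{dist}(\cdot,\mathcal C_V)$. Hence $\psi$ is 1-Lipschitz, and its Jacobian is almost everywhere symmetric with $0\preceq\nabla\psi\preceq\mathbf I_V$.

Let $s=R/\sqrt D$ and $F(z)=\mathbb E\psi(z+sG)$, where $G$ is standard Gaussian in $V$. Then $F$ is smooth and odd, and

$$|F|\le10R,\qquad0\preceq\nabla F\preceq\mathbf I_V,\qquad\|\nabla F(z)-\nabla F(z')\|\le|z-z'|/s. \tag{7}$$

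The last bound holds because the total variation distance between $z+sG$ and $z'+sG$ is at most $|z-z'|/s$. We claim that

$$\operatorname{dist}(z,\mathcal C_V)\le2R\quad\Longrightarrow\quad\operatorname{tr}\nabla F(z)\ge D/2. \tag{8}$$

Let $X=z+sG$. Gaussian integration by parts gives $s\operatorname{tr}\nabla F(z)=\mathbb E\langle\psi(X),G\rangle$. By (6),

$$\mathbb E\langle X-\pi(X),G\rangle\ge sD-R_*\sqrt D\ge\tfrac34sD.$$

With $g=|G|/\sqrt D$, we have $|X-\pi(X)|\le R(2+g)$. Since $(a-10R)_+\le a^2/(40R)$, replacing $X-\pi(X)$ by $\psi(X)$ changes the expectation by at most

$$\frac{R\sqrt D}{40}\,\mathbb E[(2+g)^2g]\le\frac{R\sqrt D}{40}(8+\sqrt3)\le\tfrac14sD.$$

Here we used $\mathbb Eg^2=1$ and $\mathbb Eg^4\le3$. This proves (8).

**Step 2: an exact linear equation.** Define

$$b=\mathbb EF(\Pi_V(u+Z)),\qquad\mathbf M=\int_0^1\mathbb E\,\nabla F(\Pi_V(tu+Z))\,dt.$$

Since $F$ is odd and $Z$ is symmetric, $\mathbb EF(\Pi_VZ)=0$. The fundamental theorem of calculus therefore gives

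$$\mathbf M\,\Pi_Vu=b. \tag{9}$$

On the event in (6), the bound (8) applies for every $t\in[0,1]$. Off that event the integrand is still positive semidefinite. Hence $\operatorname{tr}\mathbf M\ge D/4$.

**Step 3: estimating the equation.** From three fresh observations $Y,Y',Y''$, form

$$X(t)=t(Y-\mu_0)+\Big(\frac{1-t^\alpha}2\Big)^{1/\alpha}(Y'-Y'').$$

If the perturbations $\eta$ were zero, stability would give $X(t)$ the law of $tu+Z$ for each $t$. The quantities

$$F(\Pi_VX(1))\qquad\text{and}\qquad\int_0^1\nabla F(\Pi_VX(t))\,dt$$

would then be unbiased for $b$ and $\mathbf M$. Let $\hat b$ and $\widehat{\mathbf M}$ be their averages over $\ell=\lceil C\delta^{-2}\Lambda\rceil$ fresh triples.

The matrix Hoeffding inequality (Tropp, 2012) states that an average of $\ell$ independent, centered, symmetric $D\times D$ matrices of norm at most one has norm greater than $\delta$ with probability at most $2De^{-\ell\delta^2/8}$. It applies to vectors by symmetric dilation. By (7), the unperturbed averages are therefore within $\delta R$ of $b$ and within $\delta$ of $\mathbf M$, except with probability $K^{-C'}$, where $C'$ can be made as large as needed.

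The perturbations move $X(t)$ by at most $12$. By (7), they move $\hat b$ by at most $12\le\delta R$ and $\widehat{\mathbf M}$ by at most $12/s\le\delta$. Both inequalities follow from the assumed lower bound on $R_*$. Using (9), we obtain

$$|\widehat{\mathbf M}\Pi_Vu-\hat b|\le4\delta R,\qquad\operatorname{tr}\widehat{\mathbf M}\ge D/4-2\delta D\ge D/5.$$

Let $V_+\subset V$ be the span of the eigenvectors of $\widehat{\mathbf M}$ with eigenvalues at least $1/10$. All eigenvalues lie in $[0,1]$, so $\dim V_+\ge D/10$. Inverting $\widehat{\mathbf M}$ on $V_+$ estimates $\Pi_{V_+}u$ with error at most $40\delta R$.

**Step 4: recursion.** Keep $\mu_0$ fixed, start with $V=\mathbb R^m$, and after each round replace $V$ by $V\cap V_+^\perp$. Each subspace depends only on earlier observations, so Steps 1–3 apply conditionally. After at most $q$ rounds, $V=\{0\}$. The subspaces $V_+$ are mutually orthogonal, so the sum of the estimates is within $40\delta R\sqrt q=R/2$ of $u$. Add this sum to $\mu_0$ and halve $R$.

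Starting from $\mu_0=0$ and $R=2K^{1/\alpha}$, we reach $R<4R_*$ after at most $C\Lambda$ halvings. There are at most $C\Lambda^2$ rounds, each using $3\ell\le C\Lambda^2$ observations. A union bound completes the proof. □

## C. Proof of Theorem 1

Since $h^2\le1$, we may assume that $K\ge Cnm^\beta\Lambda^7$ with $C$ large. Then $K$ is large and

$$T^\alpha\ge C'nm^\beta, \tag{10}$$

where $C'$ is as large as we need. The logarithm of the number of descriptions is at most $Cnr\Lambda\le Cn\Lambda^5$. In view of (5), it suffices to exhibit one good description with probability $1-C/K$. We may use $\mathbf A$ and the hidden coefficients to do so.

Take $w_j$ and $\mathbf Q$ from Lemma 1. Write $Z^{(j)}=\sum_{i\ne j}x_ia_i$, an SαS vector independent of $x_j$.

**Preliminary atoms.** By (3) and Lemma 1, $|Z^{(j)}|_{\mathbf Q}\le Cm^{1/\alpha}$ with probability at least $1/2$. By (2) and the choice of $T$, with probability at least $1-1/K$ batch 1 contains, for every $j$, a sample that satisfies this bound and has $x_j\in[T,2T]$. Take it as $y_{j0}$, and set $t_{j0}=\lceil x_j\rceil$. Since $|a_j|_{\mathbf Q}\le1$, the errors $d_j=\tilde a_j-a_j$ satisfy

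$$|d_j|_{\mathbf Q}\le Cm^{1/\alpha}/T. \tag{11}$$

From now on we condition on batch 1 and assume (11).

**The Euclidean structure.** Choose $\tilde w_j=\lceil K^2w_j\rceil/K^2$. Since $w_j\ge1/K$, we have $w_j\le\tilde w_j\le(1+1/K)w_j$, and so $\sum_j\tilde w_j\le4m$. The matrix with columns $\tilde w_j^{1/2-1/\alpha}\mathbf Q^{-1/2}a_j$ has all $m$ singular values in $[3/4,1]$. Replacing $a_j$ by $\tilde a_j$ changes it, in squared Frobenius norm, by at most

$$\Big(\frac nm\Big)^{2/\alpha-1}n\,\frac{Cm^{2/\alpha}}{T^2}=C\Big(\frac{nm^{\alpha/2}}{T^\alpha}\Big)^{2/\alpha}\le\frac1{16},$$

where we used (10) and (11). Hence $\widetilde{\mathbf Q}$ is invertible, and

$$\tfrac12|v|_{\mathbf Q}\le|v|_{\widetilde{\mathbf Q}}\le2|v|_{\mathbf Q}\qquad\text{for all }v. \tag{12}$$

**The noise condition.** Decompose

$$Z^{(j)}=\sum_{i\ne j}x_i\tilde a_i-\sum_{i\ne j}x_id_i.$$

Lemma 3 applies to the first sum in the structure $|\cdot|_{\widetilde{\mathbf Q}}$. For the second, (10)–(12) and $\beta\ge1/2$ give

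$$\sum_i|d_i|_{\widetilde{\mathbf Q}}^\alpha\le Cnm/T^\alpha\le m^{1-\beta}\le\rho^\alpha.$$

By (3), the second sum has norm at most $C\rho$ with probability at least $0.9$. Thus $Z^{(j)}$ satisfies (6) with $R_*=C_3\rho\Lambda^{3/2}$, provided that $C_3$ is large. The required lower bound on $R_*$ holds because $\rho\ge\sqrt m$.

**Refined atoms.** Fix $j$. Choose the first $r$ samples of batch 2 with $x_j\in[T,2T]$, and let the integers $t_{ji}$ be these coefficients rounded up. Choose the first $r$ samples of batch 3 with $|x_j|\le1$. If $c_0$ is small, each batch contains at least $2r$ suitable samples in expectation. By the Chernoff bound, the choices are possible except with probability $K^{-2}$.

The selection depends only on the $j$th coefficients. Given the selected indices, the $r$ pairs are therefore i.i.d., and their interference terms are independent copies of $Z^{(j)}$, independent of the $j$th coefficients. If $x_j$ and $x_j'$ are the coefficients in the $i$th pair, then

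$$\big|\lambda_{ji}x_j+(1-\lambda_{ji}^\alpha)^{1/\alpha}x_j'-T\big|\le2.$$

Stability and (12) now give

$$Y_{ji}=Ta_j+Z_i+\eta_i,\qquad Z_i\sim Z^{(j)},\qquad|\eta_i|_{\widetilde{\mathbf Q}}\le4.$$

Also $|Ta_j|_{\widetilde{\mathbf Q}}\le2K^{1/\alpha}$. By Proposition 1 and a union bound over $j$, with probability at least $1-C/K$ the resulting candidate satisfies

$$|b_j-a_j|_{\mathbf Q}\le8R_*/T\qquad\text{for all }j.$$

Lemma 2 then yields

$$h^2(P_{\mathbf A},P_{\mathbf B})\le C\Lambda^{1-\alpha/2}\,n\,\frac{\rho^\alpha\Lambda^{3\alpha/2}}{T^\alpha}+\frac1K\le C\,\frac{nm^\beta\Lambda^{5+\alpha}}K.$$

Applying (5) conditionally on the first three batches proves the theorem. □

## D. Proofs of Theorems 2 and 3

### D.1. A family of dictionaries

If $c$ is small, the condition $2\le m\le n\le e^{cm}$ forces $m$ to exceed any prescribed constant. Let $d=\lfloor m/2\rfloor$ and $N=n-d\ge n/2$. Choose unit vectors $\phi_1,\dots,\phi_N$ spanning $\mathbb R^{m-d}$, with $|\langle\phi_i,\phi_j\rangle|\le1/2$ for $i\ne j$. They can be obtained by extending an orthonormal basis greedily, since each chosen vector excludes an exponentially small part of the sphere.

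Fix $\theta>0$. For $\sigma=(\sigma_1,\dots,\sigma_N)$ with $\sigma_j\in\{\pm1\}^d$, consider the dictionary with columns

$$(\phi_j,\theta\sigma_j)\quad(j\le N),\qquad(0,e_i)\quad(i\le d).$$

It has rank $m$. Its law $P_\sigma$ is that of $(U,U')$, where

$$U=\sum_{j\le N}x_j\phi_j,\qquad U'=\theta\sum_{j\le N}x_j\sigma_j+W,$$

and $W$ has i.i.d. SαS entries independent of $x_1,\dots,x_N$.

**Lemma 4.** *There is a constant $c_5>0$ such that, if $N(\theta\sqrt d)^\alpha\le c_5$ and $\sigma,\sigma'$ differ in at least $Nd/8$ entries, then $h^2(P_\sigma,P_{\sigma'})\ge cN(\theta\sqrt d)^\alpha$.*

*Proof.* We will fix a small constant $\kappa\le1/10$, then a large constant $\lambda$, and finally $c_5$. We may assume $d\ge\lambda^2$. Put

$$t=\frac{\lambda}{\theta\sqrt d},\qquad p=Nt^{-\alpha}=\lambda^{-\alpha}N(\theta\sqrt d)^\alpha.$$

For small $c_5$, the number $p$ is small and $t\ge1$. Let $I_j$ be the set of positions where $\sigma_j$ and $\sigma_j'$ differ. The set $J=\{j:|I_j|\ge d/16\}$ has at least $N/16$ elements. Define

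$$H_j=\sum_{i\in I_j}\sigma_{ji}\operatorname{sgn}(U_i'),\qquad\mathcal E_j=\big\{\operatorname{dist}(U,[t,2t]\phi_j)\le t/10,\ H_j>0\big\}.$$

The events $\mathcal E_j$ are disjoint. We compare the probabilities of $\mathcal E=\bigcup_{j\in J}\mathcal E_j$ under the two laws.

*At most one coefficient is large.* Under $P_\sigma$, let $\mathcal B_j$ be the event

$$\Big|\sum_{i\ne j}x_i\phi_i\Big|\le\kappa t\quad\text{and}\quad\Big|\sum_{i\ne j}x_i\sigma_i\Big|\le\kappa t\sqrt d.$$

Under $P_{\sigma'}$, define it with $\sigma'$ in place of $\sigma$. It is independent of $(x_j,W)$, and (3) gives $\mathbb P(\mathcal B_j)\ge1/2$ for small $p$. We claim that

$$\mathbb P(\text{no }\mathcal B_j\text{ occurs})=o(p)\qquad(p\to0), \tag{13}$$

uniformly in the dimensions and signs. Let $\tau^\alpha=t^\alpha p^{1/4}$. The probability that two coefficients exceed $\tau$ in modulus is at most $Cp^{3/2}$. For any unit vectors $v_i$, Chebyshev's inequality gives

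$$\mathbb P\Big(\Big|\sum_ix_i\mathbf 1\{|x_i|\le\tau\}v_i\Big|>\kappa t/2\Big)\le C\kappa^{-2}p(\tau/t)^{2-\alpha}=o(p).$$

Apply this to $v_i=\phi_i$ and to the normalized sign vectors. Outside these exceptional events, $\mathcal B_j$ holds for the index of the largest $|x_j|$, once $\tau\le\kappa t/2$. This proves (13).

By the separation of the $\phi_j$, the event $\mathcal B_i\cap\mathcal E_j$ forces $i=j$ and $x_j\in[0.8t,2.2t]$.

*The sign test.* Condition on coefficients for which $\mathcal B_j$ holds and $x_j\in[0.8t,2.2t]$. Under $P_\sigma$,

$$U'=\theta x_j\sigma_j+z+W,\qquad|z|\le\kappa\lambda.$$

The function $f(a)=\mathbb E\operatorname{sgn}(a+W_1)$ is odd and Lipschitz, and $f(a)\ge ca$ on $[0,3]$. Since $\theta t=\lambda/\sqrt d\le1$, for $j\in J$ and small $\kappa$ we get

$$\mathbb EH_j\ge c\lambda|I_j|/\sqrt d-C\kappa\lambda\sqrt{|I_j|}\ge c\lambda\sqrt{|I_j|}.$$

The conditional variance is at most $|I_j|$, so $H_j\le0$ with conditional probability at most $C/\lambda^2$. Under $P_{\sigma'}$ the mean has the opposite sign, and $H_j>0$ with conditional probability at most $C/\lambda^2$.

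Combining these estimates with (2) and (13), we find, for all large $\lambda$,

$$P_\sigma(\mathcal E)\ge c_6p,\qquad P_{\sigma'}(\mathcal E)\le Cp/\lambda^2+o(p),$$

where $c_6$ and $C$ do not depend on $\lambda$. Choose $\lambda$ and then $c_5$ so that the second probability is at most $c_6p/4$. Then

$$h^2(P_\sigma,P_{\sigma'})\ge\tfrac12\Big(\sqrt{P_\sigma(\mathcal E)}-\sqrt{P_{\sigma'}(\mathcal E)}\Big)^2\ge c_6p/8.\qquad\square$$

### D.2. Proof of Theorem 2

We use Assouad's method. Take $\theta^\alpha=c\min\{1/K,\ 1/(nm^{\alpha/2})\}$ with $c$ small, so that Lemma 4 applies.

Suppose that $\sigma$ and $\sigma'$ differ in one entry. Given $x_1,\dots,x_N$, the two laws differ by a shift of size $2\theta|x_j|$ in one coordinate of $W$. Finite Fisher information and (2) give

$$h^2(P_\sigma,P_{\sigma'})\le C\,\mathbb E\min\{1,\theta^2x_j^2\}\le C\theta^\alpha\le\frac1{8K}. \tag{14}$$

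The corresponding laws of $K$ samples are thus within $1/2$ in total variation. For uniformly random $\sigma$, any estimator $\hat\sigma$ therefore gets each entry wrong with probability at least $1/4$. Consequently, it gets at least $Nd/8$ entries wrong with probability at least $1/8$.

Given $\widehat P$, let $\hat\sigma$ minimize $h(\widehat P,P_{\hat\sigma})$. Then $h(\widehat P,P_\sigma)\ge h(P_{\hat\sigma},P_\sigma)/2$. By Lemma 4, the risk averaged over $\sigma$ is at least

$$cN(\theta\sqrt d)^\alpha\ge c\min\{1,nm^{\alpha/2}/K\}.\qquad\square$$

### D.3. Proof of Theorem 3

**(a)** We adapt the convex hull argument that Ashtiani et al. (2020) use for Gaussians. We may assume that $K\ge Cmn\Lambda$. For the analysis, change coordinates so that $\mathbf Q=\mathbf I$. For a unit vector $u$, Lemma 1 gives

$$1=\sum_jw_j^{1-2/\alpha}\langle a_j,u\rangle^2\le\sum_j|\langle a_j,u\rangle|^\alpha.$$

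Thus $\langle u,y\rangle$ has dispersion at least one under $P_{\mathbf A}$. Together with (3), this shows that each set

$$\{y:\ |\langle u,y\rangle|\ge c,\ |y|\le Cm^{1/\alpha}\}$$

has $P_{\mathbf A}$-probability at least $3/4$, and hence $P$-probability at least $1/2$. These sets form a class of VC dimension $O(m)$. By the Vapnik–Chervonenkis inequality, with probability at least $1-1/K$ the first half of the sample meets all of them.

On this event, the symmetric convex hull of the samples of norm at most $Cm^{1/\alpha}$ contains the ball of radius $c$. By Carathéodory's theorem, each $a_j$ is a linear combination of $m+1$ such samples with coefficients in $[-1/c,1/c]$. Round these coefficients to multiples of $K^{-C}$. By Lemma 2, the resulting matrix satisfies $h^2(P_{\mathbf A},P_{\mathbf B})\le2/K$. Listing all choices of samples and rounded coefficients gives at most $K^{Cmn}$ candidates.

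The minimum distance estimate (Devroye & Lugosi, 2001, Chapter 6) selects among $M$ candidates, from $k$ samples, with expected total variation error at most three times the optimum plus $C\sqrt{\log(2M)/k}$. Apply it to the second half of the sample and use the triangle inequality.

**(b)** In Section D.1, choose $\theta$ so that $N(\theta\sqrt d)^\alpha=c_5$. Let $P'_\sigma$ be the law of $(U,U')$ conditioned on $\max_{j\le N}|x_j|\le L$, where $L^\alpha=Cn/\varepsilon$. By (2), $\mathrm{TV}(P'_\sigma,P_\sigma)\le\varepsilon$. For sign arrays that differ in one entry, (14) becomes

$$h^2(P'_\sigma,P'_{\sigma'})\le C\theta^2L^{2-\alpha}\le\frac{C\varepsilon^{1-2/\alpha}}{mn}\le\frac1{8K}.$$

Repeat the argument of Section D.2 with samples from $P'_\sigma$ and target $P_\sigma$. It gives $\mathbb E\,\mathrm{TV}(\widehat P,P_\sigma)\ge\mathbb E\,h^2(\widehat P,P_\sigma)\ge c$ for some $\sigma$. □
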